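# Relaxing Instrument Exogeneity without Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tien (2023) allows instruments to depend on an unobserved confounder, provided that an index of the instruments absorbs the dependence. The index is learned from proxies that are complete for the confounder. We ask whether the proxies are needed. If the instruments are continuous and independent given the confounder, they rarely are, because the distribution of the instruments reveals the index. For two instruments we give an exact answer. The index is identified unless the posterior laws of the confounder form a normal, Poisson, binomial, negative binomial, gamma or hyperbolic secant family. For these six families we list all observationally equivalent indices. Apart from one extreme binomial case there are infinitely many, and even the sign of a treatment effect can be unidentified. An index of any dimension $k$ is identified from $k+1$ instruments for a generic distribution of the confounder. No smaller number leaves any variation to instrument with.

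**Keywords:** Instrumental Variables, Unobserved Confounding, Control Function, Index Sufficiency, Quadratic Variance Function

## 1 Introduction

Many candidate instruments share an unobserved cause with the outcome. School grades shift college completion, but they also reflect ability. Tien (2023) shows how to use such instruments. In that model the instruments $Z$ are exogenous given a confounder $U$, and an index $T=\tau(Z)$ carries all their information about $U$. Variation in $Z$ at fixed $T$ is then exogenous. The unknown index is recovered from proxies that are complete for $U$, an idea related to Nagasawa (2018). In the linear version, a scalar treatment and a $k$-dimensional confounder call for $k+1$ instruments and $k$ proxies.

We ask whether the proxies can be dropped. Suppose that the instruments are independent given $U$, as is usually assumed of test scores. The existence of a sufficient index then restricts their joint distribution. We show that this restriction typically determines the index, its dimension, and the joint law of the instruments and the part of $U$ that affects them. With two instruments we find every exception (Theorems 1 and 2), and show that these are exactly the cases in which causal identification can break down (Theorems 4 and 5). In higher dimensions, $k+1$ instruments suffice generically (Theorem 3).

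Sufficient indices also serve as controls in panel and cluster models. There the index is specified in advance or suggested by exchangeability (Altonji and Matzkin, 2005; Arkhangelsky and Imbens, 2018; Liu, Poirier and Shiu, 2021). Our instruments are not exchangeable, and each may be recorded on its own unknown scale. Wang and Blei (2019) build a control from conditionally independent treatments, but D'Amour (2019) shows that conditional independence alone does not identify effects.

Our results also concern latent variable models. General identification theorems use three conditionally independent blocks (Hu and Schennach, 2008; Allman, Matias and Rhodes, 2009; Deaner, 2022). The closest result we know is the recent note arXiv:2612.49199. It identifies models of the form in Lemma 1 from three or more blocks, each mapped openly into the $k$-dimensional parameter space. With smooth maps this takes at least $3k$ scalar measurements, where we use $k+1$. Results for two measurements rely on additive errors (Reiersøl, 1950; Kotlarski, 1967; Schennach and Hu, 2013; Gassiat, Le Corff and Lehéricy, 2022), which we do not assume. For two latent classes, Hall and Zhou (2003) showed that two measurements do not suffice in general, and Jochmans, Henry and Salanié (2017) obtained identification from tail restrictions. Both phenomena reappear in our binomial case.

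Several of our tools are classical. Lemma 1 is a version of the Darmois–Koopman–Pitman theorem (see Barankin and Maitra, 1963), and its consequences for factor models go back to Bartholomew (1984) and Holland (1990). The six families are those of Morris (1982). The count of derivatives behind Theorem 3 is in the tradition of Ostrowski (1920).

## 2 Setup

We observe an outcome $Y$, a treatment $A$ and instruments $Z=(Z_1,\dots,Z_d)$, with $d\ge2$. The instruments take values in a product $\mathcal Z=\prod_j I_j$ of open intervals. The confounder $U$ takes values in an arbitrary standard Borel space. Smooth means $C^\infty$, and a function is *additive* if it has the form $\sum_j\ell_j(z_j)$. All statements can be read conditionally on covariates.

**Assumption 2.1 (Common confounding without proxies).**

1. *Exogeneity:* $Y=Y(A)$, and $Y(a)\perp Z\mid U$ for every $a$.
2. *Measurement:* Given $U=u$, the instruments are independent, with positive smooth densities $f_j(\cdot\mid u)$ on $I_j$.
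3. *Index sufficiency:* $U\perp Z\mid\tau(Z)$ for some $C^1$ map $\tau:\mathcal Z\to\mathbb R^{d_\tau}$. At every point, the Jacobian $D\tau$ has rank $d_\tau$ after any one column is deleted.

Parts 1 and 3 come from Tien (2023), apart from the regularity of $\tau$. The rank condition says that a small change in one instrument can be offset by the others, and it implies $d_\tau<d$. Part 2 replaces both of that paper's assumptions on proxies. Some such restriction is needed, since otherwise any $\tau$ is compatible with any law of $Z$: let $U$ be $\tau(Z)$ plus independent noise. The densities $f_j$, the law of $U$, the map $\tau$ and its dimension are all unknown.

## 3 Learning the Confounding Structure from the Instruments

This section uses only parts 2 and 3 of Assumption 2.1. A *model* is a law of $(Z,U)$ that satisfies them.

### 3.1 The canonical control function

**Lemma 1.** In every model there are an integer $k\le d_\tau$, smooth maps $t_j:I_j\to\mathbb R^k$, positive smooth functions $h_j$, and a variable $\Theta=\theta(U)\in\mathbb R^k$ not concentrated on an affine hyperplane, such that almost surely
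$$f_j(z_j\mid U)=h_j(z_j)\,e^{\Theta^\top t_j(z_j)}/c_j(\Theta),\qquad c_j(\theta)=\int h_je^{\theta^\top t_j}.$$
The index $T(z)=\sum_jt_j(z_j)$ satisfies Assumption 2.1.3, and $T(Z)$ is almost surely a function of $\tau(Z)$. Put $\nu=P_\Theta/\prod_jc_j$ and $K(t)=\log\int e^{\theta^\top t}\nu(d\theta)$. Then $K$ is analytic on the connected open set $\mathcal T=T(\mathcal Z)$, the density of $Z$ is
$$f(z)=e^{K(T(z))}\prod_jh_j(z_j),\tag{3.1}$$
and the posterior law of $\Theta$ given $Z=z$ is $e^{\theta^\top T(z)-K(T(z))}\nu(d\theta)$.

Conversely, suppose that a probability density has the form (3.1), where $T$ is smooth, additive and satisfies the rank condition, and $\nu$ is not concentrated on a hyperplane. Then it arises from a model with index $T$.

We call $T$ the *canonical index*, and also write $T$ for $T(Z)$. Within a model it is unique up to an invertible affine map. The derivatives of $K$ are the posterior cumulants of $\Theta$. In particular, its Hessian is positive definite.

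**Definition 3.1.** The control function is *identified* if every model with the same law of $Z$, whatever the dimension of its index, has the same canonical index up to an invertible affine map.

**Lemma 2.** Let two models have the same law of $Z$, and suppose that $\ker D\tilde T(z)\subseteq\ker DT(z)$ on a dense subset of $\mathcal Z$. Then $\tilde k=k$ and $T=C\tilde T+c$ with $C$ invertible. Moreover, $(Z,\tilde\Theta)$ has the law of $(Z,C^\top\Theta+b)$ for some vector $b$.

An identified control function therefore identifies the law of $(Z,\Theta)$, up to the units of $\Theta$. The lemma also shows that $k=0$ exactly when the instruments are mutually independent, in which case they are unconfounded. From now on $k\ge1$.

### 3.2 Two instruments

Let $d=2$, so that $k=1$. Using $Z_2$ as a proxy for $Z_1$ would not help. The resulting control is $Z_1$ itself, which leaves no variation in the remaining instrument. Instead, define the observable functions
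$$\lambda=\partial_1\partial_2\log f,\qquad \rho=\frac{\partial_1\partial_2\log|\lambda|}{\lambda}.$$
The first is the dependence function of Holland and Wang (1987).

**Theorem 1 (Identification from two instruments).** Let $d=2$.

1. The function $\lambda$ has no zeros, and $\rho(z)$ equals the excess kurtosis minus the squared skewness of $\Theta$ given $Z=z$.
2. If $\rho$ is not constant, the control function is identified. On a dense open set,
$$t_1'(z_1)/t_2'(z_2)=\partial_1\rho(z)/\partial_2\rho(z).$$
3. The function $\rho$ is constant if and only if, after an affine change of $\Theta$, the posterior laws belong to one of the families in Table 1.

**Table 1: The exceptional families** ($N\ge1$ an integer, $r>0$ real)

| Family | $K(t)$ | $x$ | $y$ | Kernel |
|---|---|---|---|---|
| Normal | $t^2/2$ | $t_1$ | $t_2$ | $e^{xy}$ |
| Poisson | $e^t$ | $e^{t_1}$ | $e^{t_2}$ | $e^{xy}$ |
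| Binomial | $N\log(1+e^t)$ | $e^{t_1}$ | $-e^{-t_2}$ | $(x-y)^N$ |
| Negative binomial | $-r\log(1-e^t),\ t<0$ | $e^{-t_1}$ | $e^{t_2}$ | $(x-y)^{-r}$ |
| Gamma | $-r\log(-t),\ t<0$ | $-t_1$ | $t_2$ | $(x-y)^{-r}$ |
| Hyperbolic secant | $-r\log\sin t,\ 0<t<\pi$ | $\cot t_1$ | $-\cot t_2$ | $(x-y)^{-r}$ |

Shifting the $t_j$ and rescaling the $h_j$ brings $K$ into the tabulated form. In the last row we also move a constant between $t_1$ and $t_2$ so that $\inf t_1=0$. Both then take values in $(0,\pi)$.

### 3.3 The exceptional families

In each row of Table 1, the maps $z_1\mapsto x$ and $z_2\mapsto y$ are smooth changes of variable onto open intervals $J_1$ and $J_2$. Substitution in (3.1) shows that the density of $(x,y)$ is the tabulated kernel times a function of $x$ and a function of $y$. In the last four rows, $x>y$ throughout.

**Theorem 2 (Identified set).** Let $d=2$ and let $\rho$ be constant. The canonical indices compatible with the law of $Z$ are exactly the following.

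1. For the kernel $e^{xy}$, they are
$$\int^x\frac{ds}{\alpha s+\alpha_1}+\int^y\frac{ds}{\alpha s+\alpha_2},\qquad\text{where }(\alpha x+\alpha_1)(\alpha y+\alpha_2)>0\text{ on }J_1\times J_2.$$
2. For the kernel $(x-y)^p$, they are
$$\int^x\frac{ds}{Q(s)}-\int^y\frac{ds}{Q(s)},\qquad\text{where }p\,Q(x)Q(y)<0\text{ on }J_1\times J_2$$
and $Q$ is a polynomial of degree at most two.

Two of these indices agree up to an affine map only if their coefficient vectors are proportional. This yields a complete criterion.

**Corollary 1.** With two instruments, the control function is identified if and only if either $\rho$ is not constant, or the posterior family is binomial and $t_1(I_1)=t_2(I_2)=\mathbb R$.

Geometrically, $\rho$ is a multiple of the curvature of the indefinite metric $\lambda\,dz_1dz_2$, a type of metric studied by Kim and McCann (2010). Each compatible index gives an infinitesimal symmetry of this metric. It is classical that a surface has additional symmetries when its curvature is constant.

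### 3.4 Indices of any dimension

In Table 1, the posterior variance is a polynomial in the posterior mean. In every dimension, a failure of identification forces some polynomial relation among the posterior cumulants. Put $n=(k+1)(d-1)+1$, and let $\kappa(t)$ list the distinct partial derivatives of $K$ of orders $1$ to $n$.

**Theorem 3 (Generic identification).** Let $1\le k<d$.

1. If the control function is not identified, then $P(\kappa(t))=0$ on $\mathcal T$ for some nonzero real polynomial $P$. Its degree is at most a number $\delta$ that depends only on $k$ and $d$.
2. Fix the functions $h_j,t_j$ of any model, and let $\Omega=\{\theta:\prod_jc_j(\theta)<\infty\}$. There is a finitely supported law $G$ on $\Omega$ with the following property. For every law $F$ on $\Omega$ not concentrated on a hyperplane, the model with $\Theta\sim(1-\epsilon)F+\epsilon G$ has an identified control function for all but finitely many $\epsilon\in[0,1)$.

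Only the law of the confounder has to be generic. The true functions $h_j,t_j$ and the competing model are arbitrary. The theorem covers $d=k+1$, which cannot be lowered, since an index of rank $d$ locally determines all the instruments.

## 4 Point Identification

**Lemma 3.** If $\xi\perp Z\mid U$, then $\xi\perp Z\mid T$. If $\xi$ is also real and integrable, then $E[\xi\mid Z]=\psi(T)$, where
$$\psi(t)=e^{-K(t)}\int E[\xi\mid\Theta=\theta]\,e^{\theta^\top t}\nu(d\theta).$$
The function $\psi$ is analytic on $\mathcal T$. Given $\nu$, its values on any nonempty open set determine $E[\xi\mid\Theta]$.

### 4.1 Separable outcomes and monotone first stages

We treat the two settings of Tien (2023).

**Assumption 4.1 (Separable outcome).** $Y(a)=g_0(a)+\varepsilon$, where $g_0(A)$ and $\varepsilon$ are square integrable and $E[\varepsilon]=0$. For square integrable $g(A)$, the mean $E[g(A)\mid Z]$ is a function of $T$ only if $g(A)$ is constant.

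The second sentence is instrument relevance. It follows from Tien's completeness of $Z$ for $(A,T)$, provided that no nonconstant function of $A$ is a function of $T$.

**Assumption 4.2 (Monotone first stage).** $Y(a)=g(a,\varepsilon)$ and $A=H(Z,\eta)$, with $(\varepsilon,\eta)\perp Z\mid U$ and integrable outcomes. The scalar $\eta$ has no atoms given $U$, and $H$ is strictly increasing in $\eta$. With $V=F_{A\mid Z}(A\mid Z)$, the function $\mu(a,v,t)=E[g(a,\varepsilon)\mid V=v,T=t]$ is continuous.

**Theorem 4 (Causal effects without proxies).** Let Assumption 2.1 hold, and let the control function be identified.

1. Under Assumption 4.1, the law of $(Y,A,Z)$ identifies $g_0(A)$ and $E[\varepsilon\mid\Theta]$.
2. Under Assumption 4.2, suppose that the support of $(A,V,T)$ contains $\{a\}\times(0,1)\times O$ for some nonempty open set $O$. Then this law identifies $E[Y(a)]$ and $E[Y(a)\mid\Theta]$.

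Once $T$ is known, the arguments are those of Tien (2023) and Imbens and Newey (2009). Lemma 3 adds two things. Mean potential outcomes are identified at each level of the latent $\Theta$, and the support condition is needed only for an open set of index values.

### 4.2 When a proxy is needed

**Theorem 5 (Necessity).** Let $d=2$, and take any model whose control function is not identified.

1. There are two structures with this law of $Z$, a binary treatment, and the same law of $(Y,A,Z)$, such that $Y(1)-Y(0)=-1$ in one and $Y(1)-Y(0)=1$ in the other. Both satisfy Assumptions 2.1 and 4.1, and in both $Z$ is complete for $(A,T)$.
2. Suppose that we also observe a variable $W$ known to satisfy $W\perp Z\mid U$. If $W$ is not independent of $Z$, the law of $(Z,W)$ identifies the control function.

Corollary 1 thus describes exactly the laws of two instruments under which proxies can always be dispensed with. For the remaining laws one binary proxy is enough, and it need not be complete.

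## 5 Linear Moment Conditions

The function $\rho$ involves fourth derivatives of a density. Integration by parts, as in score matching (Hyvärinen, 2005), gives a characterisation that avoids them.

**Theorem 6 (Moment characterisation).** Let $d=2$ and let $\rho$ be nonconstant. Consider smooth functions $a_1,a_2$ and a smooth additive function $b$ such that
$$E\big[a_1(Z_1)\,\partial_1\phi(Z)-a_2(Z_2)\,\partial_2\phi(Z)+b(Z)\,\phi(Z)\big]=0\quad\text{for all }\phi\in C_c^\infty(\mathcal Z).\tag{5.1}$$
The solutions form a one-dimensional space, spanned by
$$a_j=1/t_j',\qquad b=(a_1h_1)'/h_1-(a_2h_2)'/h_2.$$

These moments are linear in the unknown functions. Suppose that $(a_1,a_2,b)$ lies in a known space of dimension $q$. Then some $q-1$ test functions give a matrix of means with a one-dimensional kernel. By the central limit theorem and the delta method, the normalised null vector of its analogue in a random sample is asymptotically normal at the parametric rate. The law of the confounder does not have to be estimated.

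## 6 Examples

### 6.1 Test scores on unknown scales

Let $Z_j=s_j(\gamma_jU+e_j)$ for $j=1,2$. Ability $U$ is scalar and nondegenerate, $\gamma_j\neq0$, and the errors $e_j\sim N(0,\sigma_j^2)$ are independent of each other and of $U$. The scales $s_j$ are unknown and smooth, with positive derivatives. Then $t_j=\gamma_js_j^{-1}/\sigma_j^2$ maps onto $\mathbb R$, and $\nu(du)\propto e^{-\omega u^2/2}P_U(du)$ with $\omega=\sum_j\gamma_j^2/\sigma_j^2$.

Since $K$ is finite on $\mathbb R$, only the first three rows of Table 1 can occur. The Poisson row would give $e^{\omega u^2/2}\nu(du)$ infinite mass, and the binomial row is identified. Hence *the control function is identified if and only if ability is not normal*. This is Reiersøl's condition, but it now holds against every model of Section 3, including nonlinear and nonadditive ones.

### 6.2 Waiting times

Let $Z_1,Z_2$ be independent exponential variables with rate $U$, given $U$. Then $T=-(Z_1+Z_2)$ and $\nu(du)=u^2P_U(du)$. The control function is identified if $U$ is lognormal or uniform, or takes three unequally spaced values. It is not identified if $U$ takes two values.

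If $U$ is gamma with shape $r-2$ and rate one, then $f\propto(1+z_1+z_2)^{-r}$. Each of
$$z_1+z_2,\qquad \log\frac{z_1}{1+z_1}+\log\frac{z_2}{1+z_2},\qquad \arctan\big(z_1+\tfrac12\big)+\arctan\big(z_2+\tfrac12\big)$$
is the canonical index of a model with this density. The posterior families are gamma, negative binomial and hyperbolic secant, respectively.

## 7 Conclusion

For conditionally independent instruments, the assumption that a sufficient index exists is usually enough to identify it. This has a price. Conditional independence is not assumed by Tien (2023), and together with index sufficiency it forces exponential family measurements. Our arguments also need continuous instruments. With more than two instruments we have shown that the exceptions are nongeneric, but have not classified them. Nonparametric rates of estimation remain open.

## 8 Proofs

### Section 3 proofs

For a map $\tau$ satisfying the rank condition, let $\mathcal L(\tau)$ be the space of smooth additive functions, modulo constants, whose gradient lies everywhere in the row space of $D\tau$. We use the following fact repeatedly.

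**(F)** *For every $z^0$, the map $\ell\mapsto\nabla\ell(z^0)$ is injective on $\mathcal L(\tau)$.*

Indeed, suppose that $\nabla\ell(z^0)=0$, and let $z$ differ from $z^0$ only in coordinate $j$. By additivity, the gradient $w^\top D\tau(z)$ of $\ell$ at $z$ vanishes outside coordinate $j$. The rank condition gives $w=0$, so $\ell_j'(z_j)=0$.

It follows that $\dim\mathcal L(\tau)\le d_\tau$. If $\tau$ is itself smooth and additive, its components form a basis.

**Proof of Lemma 1.** Index sufficiency gives a factorisation $f(z\mid u)=f(z)g(\tau(z),u)$ for almost every $z$, for each $u$ in a set $\mathcal U_0$ of probability one. For $u,u'\in\mathcal U_0$, the function $\log f(\cdot\mid u)-\log f(\cdot\mid u')$ is therefore smooth, additive, and almost everywhere a function of $\tau$. Complete $\tau$ to local $C^1$ coordinates. By Fubini's theorem and continuity, the function does not depend on the remaining coordinates. So it belongs to $\mathcal L(\tau)$.

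Modulo constants, $\log f(\cdot\mid U)$ thus lies in an affine space of dimension at most $d_\tau$. Take the smallest affine subspace that contains it almost surely, let $k$ be its dimension, and shrink $\mathcal U_0$ accordingly. Choose $u_0,\dots,u_k\in\mathcal U_0$ whose log densities span this subspace, and set
$$h_j=f_j(\cdot\mid u_0),\qquad t_j=\big(\log f_j(\cdot\mid u_i)-\log h_j\big)_{i=1}^k.$$
This gives the stated form of $f_j$, with $\theta(u)$ the affine coordinates of $\log f(\cdot\mid u)$. Minimality of the subspace shows that $\Theta$ lies on no hyperplane, and that $T$ is unique up to an invertible affine map. By construction, $T$ is almost everywhere a function of $\tau$.

By (F), $DT$ has rank $k$ everywhere. Its row space lies in that of $D\tau$, which contains no nonzero vector supported on one coordinate. Hence $T$ satisfies the rank condition, and $\mathcal T$ is open. The factorisation criterion gives $U\perp Z\mid T$. Integrating out $\Theta$ gives (3.1), and Bayes' rule gives the posterior.

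Since $f$ is finite almost everywhere, the convex set $\{K<\infty\}$ contains a dense subset of the open set $\mathcal T$. It therefore contains $\mathcal T$, and $K$ is analytic there.

For the converse, Tonelli's theorem gives $\int\prod_jc_j\,d\nu=1$. Draw $U=\Theta$ from $(\prod_jc_j)\,\nu$, and then draw the $Z_j$ independently from the densities $h_je^{\Theta^\top t_j}/c_j(\Theta)$. ∎

**Proof of Lemma 2.** The inclusion says that stacking $DT$ on $D\tilde T$ gives a matrix of rank at most $\tilde k$. This is a closed condition, so it holds everywhere. The components of $T$ then lie in $\mathcal L(\tilde T)$, and (F) gives $T=C\tilde T+c$. The matrix $C$ is surjective because $DT$ has rank $k$.

By (3.1), $\tilde K(\tilde T)-K(T)$ is additive. It is also a smooth function of $\tilde T$, so it lies in $\mathcal L(\tilde T)$. Hence
$$\tilde K(s)=K(Cs+c)+b^\top s+b_0\quad\text{on }\tilde{\mathcal T}.$$
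The Hessian of $\tilde K$ is positive definite, so $C$ is injective. The same identity shows that, given $Z=z$, the variables $\tilde\Theta$ and $C^\top\Theta+b$ have the same moment generating function near zero. ∎

**Proof of Theorem 1.** The rank condition gives $t_1't_2'\ne0$. By (3.1),
$$\lambda=t_1't_2'K''(T)\neq0,\qquad \partial_1\partial_2\log|\lambda|=t_1't_2'(\log K'')''(T).$$
Thus $\rho=\psi(T)$, where
$$\psi=\frac{(\log K'')''}{K''}=\frac{K^{(4)}}{(K'')^2}-\frac{(K''')^2}{(K'')^3}.$$
This proves part 1.

If $\rho$ is not constant, the analytic function $\psi'$ has isolated zeros. So $\nabla\rho=\psi'(T)\nabla T$ is nonzero on a dense open set, which gives the formula in part 2. Any other model with the same law has $\tilde k=1$ and $\rho=\tilde\psi(\tilde T)$. The gradients of $T$ and $\tilde T$ are then parallel on that set, and Lemma 2 applies.

For part 3, define the variance function $v$ by $v(K'(t))=K''(t)$. Differentiation gives $(\log K'')'=v'(K')$ and $\psi=v''(K')$. By analyticity, $\rho$ is constant if and only if $v$ is a polynomial of degree at most two. Morris (1982) proved that, up to affine transformations, the natural exponential families on $\mathbb R$ with this property are exactly the six in Table 1. All the tabulated values of $N$ and $r$ occur. ∎

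**Proof of Theorem 2.** We work in the coordinates $(x,y)$. Then $\lambda=1$ for the first kernel and $\lambda=p/(x-y)^2$ for the second.

*Necessity.* Let $\tilde T=\tilde t_1(x)+\tilde t_2(y)$ be a compatible index, and put $a=1/\tilde t_1'$ and $b=1/\tilde t_2'$. Then $ab\lambda=\tilde K''(\tilde T)>0$. The operator $a\partial_x-b\partial_y$ annihilates every smooth function of $\tilde T$. Applying it to $ab\lambda$ and dividing by $ab$ gives
$$\partial_x(a\lambda)=\partial_y(b\lambda).\tag{8.1}$$
If $\lambda=1$, this says that $a'(x)=b'(y)$, so both equal a constant $\alpha$. This is the form in part 1.

If $\lambda=p/(x-y)^2$, equation (8.1) reads
$$(x-y)\big(a'(x)-b'(y)\big)=2\big(a(x)+b(y)\big).$$
Differentiating twice in $x$ gives $a'''=0$, so $a=Q$ has degree at most two. The pair $(a,b)=(Q,-Q)$ solves the equation. Hence $e=b+Q$ satisfies $(y-x)e'(y)=2e(y)$ for every $x\in J_1$, which forces $e=0$. This is the form in part 2. In both parts, the sign condition is $ab\lambda>0$.

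*Sufficiency.* Write $\simeq$ for equality up to a positive smooth factor of the form $g_1(x)g_2(y)$. By the converse in Lemma 1, it is enough to show that the kernel is $\simeq e^{\tilde K(s)}$, where $\tilde K$ is from Table 1 and $s$ is an affine transform of $\tilde T$. We may rescale the coefficients by any nonzero constant.

In part 1 with $\alpha=0$, we have $\tilde T=x/\alpha_1+y/\alpha_2$ and $e^{xy}\simeq\exp(\alpha_1\alpha_2\tilde T^2/2)$, the normal family. With $\alpha=1$, we have $e^{\tilde T}=(x+\alpha_1)(y+\alpha_2)$ and $e^{xy}\simeq\exp(e^{\tilde T})$, the Poisson family.

In part 2 there are three cases.

(i) $Q=L_1L_2$, where $L_1,L_2$ are linearly independent real polynomials of degree at most one. Put
$$R=\frac{L_1(x)L_2(y)}{L_2(x)L_1(y)}.$$
The quantity $L_1'L_2-L_1L_2'$ is a nonzero constant. So $\log|R|$ is an affine transform of $\tilde T$, and $|1-R|\simeq x-y$. The sign of $R$ is that of $Q(x)Q(y)$, hence that of $-p$. If $p=N$, the kernel is $\simeq(1+|R|)^N$, the binomial family. If $p=-r$, then $R$ is positive and never equals one. After exchanging $L_1$ and $L_2$ if necessary, $R<1$ throughout. The kernel is then $\simeq(1-R)^{-r}$, the negative binomial family.

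(ii) $Q=L^2$, where $L$ has degree at most one. Then $p=-r$, and we may take $\tilde T=(x-y)/(L(x)L(y))$, which has constant sign. The kernel is $\simeq|\tilde T|^{-r}$, the gamma family.

(iii) $Q(s)=(s-s_0)^2+\beta^2$ with $\beta>0$. Again $p=-r$. Write $x=s_0+\beta\tan\varphi$ and $y=s_0+\beta\tan\chi$, with angles in $(-\pi/2,\pi/2)$. Then we may take $\beta\tilde T=\varphi-\chi\in(0,\pi)$, and $x-y\simeq\sin(\varphi-\chi)$. This is the hyperbolic secant family. ∎

**Proof of Corollary 1.** By Theorem 1 we may assume that $\rho$ is constant. For the kernel $e^{xy}$, the coefficients $(0,1,\alpha_2)$ are admissible for every $\alpha_2>0$. For $p=-r$, the polynomial $s^2+\beta^2$ is admissible for every $\beta>0$. Identification fails in these cases.

In the binomial case, $J_1\subseteq(0,\infty)$ and $J_2\subseteq(-\infty,0)$. Both inclusions are equalities exactly when both $t_j$ map onto $\mathbb R$. A polynomial is admissible if it has strictly opposite signs on $J_1$ and $J_2$. If both are full half-lines, this forces $Q(s)\propto s$. Otherwise at least one of
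$$\inf J_1>0,\qquad\sup J_2<0,\qquad\sup J_1<\infty,\qquad\inf J_2>-\infty$$
holds. Then, respectively, $s-\epsilon$, $s+\epsilon$, $s(1-\epsilon s)$ or $s(1+\epsilon s)$ is admissible for all small $\epsilon>0$. ∎

**Proof of Theorem 3.** Steps 1 to 3 prove part 1, and Step 4 proves part 2.

*Step 1: choosing a coordinate.* Suppose that the control function is not identified. By Lemma 2, there are a second model with $1\le\tilde k\le d-1$, a point $z^0$ and a vector $\xi$ such that
$$D\tilde T(z^0)\xi=0,\qquad DT(z^0)\xi\ne0.$$
Some $j$ has $\xi_jt_j'(z_j^0)\neq0$. Relabel and rescale so that $j=1$ and $\xi_1=1$. Put $e=t_1'(z_1^0)\neq0$ and $\tilde e=\tilde t_1'(z_1^0)$.

Write $z=(z_1,w)$ and $T=t_1(z_1)+S(w)$, and define $\tilde S$ in the same way. By the rank condition, $DS$ and $D\tilde S$ have full row rank. We claim that $D\tilde S(w^0)$ has a right inverse $R_0$ with
$$e-DS(w^0)R_0\tilde e\ne0.\tag{8.2}$$
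If $\tilde e=0$, any right inverse will do. Otherwise $D\tilde S(w^0)(-\xi_{-1})=\tilde e$, so we can choose $R_0$ with $R_0\tilde e=-\xi_{-1}$. The left side of (8.2) is then $DT(z^0)\xi\neq0$. For $w$ near $w^0$, the matrix $R(w)=R_0(D\tilde S(w)R_0)^{-1}$ is a right inverse of $D\tilde S(w)$.

*Step 2: eliminating $\tilde K$.* By (3.1), there are smooth functions $g_1,g_2$ with
$$K(t_1(z_1)+S(w))=\tilde K(\tilde t_1(z_1)+\tilde S(w))+g_1(z_1)+g_2(w).\tag{8.3}$$
Differentiate in $w$ and multiply on the right by $R(w)$. This gives $\nabla\tilde K^\top=\nabla K^\top B-b^\top$, where $B=DS\,R$ and $b^\top=Dg_2\,R$ depend only on $w$. Now differentiate (8.3) in $z_1$ and substitute:
$$\nabla K(t_1(z_1)+S(w))^\top\big(t_1'(z_1)-B\,\tilde t_1'(z_1)\big)=g_1'(z_1)-b^\top\tilde t_1'(z_1).\tag{8.4}$$
The pair $(B,b)$ has $(k+1)\tilde k\le n-1$ entries.

*Step 3: counting.* Let $M$ be the length of $\kappa$. For $i=1,\dots,n$, differentiate (8.4) $i-1$ times in $z_1$ at $z_1^0$. We obtain $n$ linear equations for $\kappa(t)$ at $t=t_1(z_1^0)+S(w)$. Their coefficients and right sides are affine functions of $(B,b)$, and these affine functions do not depend on $w$.

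Equation $i$ involves derivatives of $K$ of order at most $i$. Its part of order $i$ is
$$D^iK(t)[e,\dots,e,\,e-B\tilde e].$$
At $w^0$ this is a nonzero linear form in those derivatives, by (8.2) and because a product of nonzero linear polynomials is nonzero. The system therefore has rank $n$, and some $n\times n$ minor $\Delta(B)$ is nonzero for $w$ near $w^0$.

By Cramer's rule, $\Delta\,\kappa(t)=\Psi$. Here $\Psi$ is a fixed vector of polynomials of degree at most $n+1$. Its arguments are $B$, $b$ and the $M-n$ entries of $\kappa(t)$ outside the minor, so there are at most $M-1$ of them. Choose $\delta$ so large that
$$\binom{\delta+M}{M}>\binom{(n+1)\delta+M-1}{M-1}.$$
The left side is the dimension of the space of homogeneous polynomials $P^*$ of degree $\delta$ in $M+1$ variables. The right side bounds the dimension of the space containing all compositions $P^*(\Delta,\Psi)$. So some nonzero $P^*$ satisfies $P^*(\Delta,\Psi)\equiv0$.

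The polynomial $P=P^*(1,\cdot)$ is nonzero and vanishes at $\kappa(t)$ for all $w$ near $w^0$. Since $S$ is a submersion, these $t$ fill an open set. By analyticity, $P(\kappa(t))=0$ on all of $\mathcal T$.

*Step 4: genericity.* The set $\Omega$ is convex and lies in no hyperplane, so it has an interior point. Let $\mathbf m$ be the vector of the $L$ monomials of degree at most $\delta$ in $M$ variables. Fix distinct points $t^1,\dots,t^L\in\mathcal T$, and put
$$\Gamma(\nu)=\det\big[\mathbf m(\kappa(t^1)),\dots,\mathbf m(\kappa(t^L))\big].$$
By part 1, $\Gamma(\nu)\ne0$ implies identification. As a function of its $L$ vector arguments, this determinant is a nonzero polynomial, because the monomials are linearly independent.

The functions $\theta^\alpha e^{\theta^\top t^l}$, for multi-indices $|\alpha|\le n$ and $l\le L$, are linearly independent on $\Omega$. Their integrals against finitely supported positive measures therefore fill a convex cone with nonempty interior. These integrals determine $(\kappa(t^l))_l$ by normalisation followed by the polynomial bijection from moments to cumulants, and this map is open. So some finitely supported $\nu_1$ has $\Gamma(\nu_1)\neq0$. Rescale it so that $G=(\prod_jc_j)\,\nu_1$ is a probability law. This does not change $\Gamma$.

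The law $(1-\epsilon)F+\epsilon G$ corresponds to $\nu_\epsilon=(1-\epsilon)F/\prod_jc_j+\epsilon\nu_1$. The function $\epsilon\mapsto\Gamma(\nu_\epsilon)$ is rational, has no pole in $[0,1]$, and is nonzero at $\epsilon=1$. It therefore has finitely many zeros. ∎

### Section 4 proofs

**Proof of Lemma 3.** For integrable $\xi$ we have $E[\xi\mid Z]=E[E[\xi\mid U]\mid Z]$. The likelihood depends on $U$ only through $\Theta$, so Bayes' rule gives the formula. Applying it to bounded functions of $\xi$ proves that $\xi\perp Z\mid T$. The integral converges absolutely for almost every $t\in\mathcal T$, and hence on all of $\mathcal T$ by the convexity argument in Lemma 1. So $\psi e^K$ is the Laplace transform of the signed measure $E[\xi\mid\Theta=\theta]\,\nu(d\theta)$. Such a transform is analytic, and its values on an open set determine the measure. ∎

**Proof of Theorem 4.** Take two structures with the same law of $(Y,A,Z)$. By Lemma 2, we may normalise them to have the same $T$ and the same law of $(Z,\Theta)$.

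For part 1, Lemma 3 gives $E[Y\mid Z]=E[g_0(A)\mid Z]+\psi(T)$ in each structure. So $E[g_0(A)-\tilde g_0(A)\mid Z]$ is a function of $T$. By relevance the difference is constant, and the constant is zero because both terms have mean $E[Y]$. Then $\psi=\tilde\psi$, and Lemma 3 identifies $E[\varepsilon\mid\Theta]$.

For part 2, Lemma 3 gives $(\varepsilon,\eta)\perp Z\mid T$. By monotonicity, $V=F_{\eta\mid T}(\eta\mid T)$. Hence $V$ is uniform given $T$, and $(V,T)$ and $(\eta,T)$ determine each other almost surely. Since $\varepsilon\perp Z\mid(\eta,T)$, we obtain $\varepsilon\perp A\mid(V,T)$. Therefore $E[Y\mid A,V,T]=\mu(A,V,T)$, and continuity identifies $\mu$ on the support. This identifies
$$E[Y(a)\mid T=t]=\int_0^1\mu(a,v,t)\,dv$$
for almost every $t\in O$. Lemma 3 then gives $E[Y(a)\mid\Theta]$, and averaging gives $E[Y(a)]$. ∎

**Proof of Theorem 5.** For part 1, take two models with the given law of $Z$ whose indices $T,\tilde T$ are not affinely related. By Theorem 2, the Jacobian determinant of $(T,\tilde T)$ is a rational function of $(x,y)$. By Lemma 2 it is not identically zero, so it is nonzero almost everywhere.

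Let $\Lambda$ be the logistic distribution function, and define
$$q(T)=\tfrac12+\tfrac12E[\Lambda(\Theta)\mid Z],\qquad \tilde q(\tilde T)=\tfrac12E[\Lambda(\tilde\Theta)\mid Z].$$
Then $0<\tilde q<\frac12<q<1$. Also $q'=\frac12\operatorname{Cov}(\Lambda(\Theta),\Theta\mid T)>0$, and likewise $\tilde q'>0$.

In the first structure, let $U=\Theta$. Given $(U,Z)$, draw a binary $\zeta$ with mean $\frac12+\frac12\Lambda(U)$. If $\zeta=0$, set $A=0$. Otherwise set $A=1$ with probability $1-\tilde q/q$. Let $Y(a)=2\zeta-a$.

In the second structure, let $U=\tilde\Theta$, and draw $\zeta$ with mean $\frac12\Lambda(U)$. If $\zeta=1$, set $A=0$. Otherwise set $A=1$ with probability $(q-\tilde q)/(1-\tilde q)$. Let $Y(a)=2\zeta+a$.

Both structures satisfy Assumption 2.1 and have separable outcomes. In both, given $Z$, the pair $(A,Y)$ equals $(0,0)$, $(1,1)$ and $(0,2)$ with probabilities $1-q$, $q-\tilde q$ and $\tilde q$.

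It remains to check relevance. The propensity score is $\pi=q(T)-\tilde q(\tilde T)$. The Jacobian determinant of $(T,\pi)$ is nonzero almost everywhere, so this pair has a density on $\mathbb R^2$. Thus $\pi$ does not equal a function of $T$ on any event of positive probability. This gives the relevance condition in Assumption 4.1. It also gives completeness, because
$$E[g(A,T)\mid Z]=g(0,T)+\big(g(1,T)-g(0,T)\big)\pi.$$
The same argument applies to $\tilde T$.

For part 2, choose a bounded $\phi$ such that $E[\phi(W)\mid Z]$ is not constant. By Lemma 3, this observable function is a nonconstant analytic function of the index in every compatible model. The proof of Theorem 1.2 now applies with this function in place of $\rho$. ∎

### Section 5 proofs

**Proof of Theorem 6.** Let $X=a_1\partial_1-a_2\partial_2$. Integration by parts shows that (5.1) is equivalent to
$$b=a_1'-a_2'+X\log f.\tag{8.5}$$
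If $a_j=1/t_j'$, then $XT=0$, and (3.1) turns (8.5) into the stated additive function.

Conversely, take any solution. Every smooth $g$ satisfies
$$\partial_1\partial_2Xg=\partial_1(a_1\,\partial_1\partial_2g)-\partial_2(a_2\,\partial_1\partial_2g).\tag{8.6}$$
By (8.5), $X\log f$ is additive. So (8.6) with $g=\log f$ gives $\partial_1(a_1\lambda)=\partial_2(a_2\lambda)$. This says that $X\log|\lambda|=a_2'-a_1'$, which is again additive. So (8.6) with $g=\log|\lambda|$ gives $\partial_1(a_1\lambda\rho)=\partial_2(a_2\lambda\rho)$.

The two equations together give $\lambda X\rho=0$. Since $\rho=\psi(T)$, with $\psi'(T)\ne0$ on a dense set, we have $XT=0$. Hence $a_1(z_1)t_1'(z_1)=a_2(z_2)t_2'(z_2)$, and both sides equal one constant. Equation (8.5) then determines $b$. ∎
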